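# The Turning Budget of a Mollifier: Sharp Total Curvature Guarantees for Path Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mollification turns a sequence of waypoints into a smooth path without increasing its length. We ask whether it also avoids increasing the total curvature, which measures how much a vehicle must steer. The answer depends on the mollifier, and it is quantized. For a nonnegative mollifier of Pólya frequency order exactly $r$, we prove that total curvature does not increase on any continuous path of total curvature at most $(r-1)\pi$, in any dimension and for any smoothing radius. It can increase at every value strictly between $(r-1)\pi$ and $r\pi$, already for planar waypoint paths. The proof extends the variation diminishing theorem of finite order from sign changes of real numbers to angles between vectors. For log-concave mollifiers we also treat paths of arbitrary total curvature, provided that they turn by at most $\pi$ in each smoothing window. The standard bump function has threshold exactly $\pi$, while its normalized cube has threshold at least $2\pi$.

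## I. Introduction

A path planner usually returns a polygonal route, and a path following controller needs a smooth one. González-Calvin, Jiménez and García de Marina [1] pass from the first to the second by convolution with a mollifier. They show that the generated path stays in the convex hull of the route and is not longer than it, and they bound its curvature at an isolated corner. A variant that interpolates the waypoints is developed in [2]. Neither work addresses the total curvature $\int\kappa\,\mathrm ds$. For a unicycle this is the accumulated change of heading, and an increase means that smoothing has added steering that the planner did not request.

The classical tool for such questions is total positivity. Total curvature is $\pi$ times the average number of sign changes of the one-dimensional projections of the velocity [3]. A kernel whose minors of all orders are nonnegative creates no sign changes [4], [5], so it cannot increase total curvature. This kind of reasoning is standard in geometric design [6]. However, no compactly supported convolution kernel has that property.

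If only the minors of order at most $r$ are nonnegative, the classical theorem controls signals with at most $r-1$ sign changes [5], [7]. It therefore handles curves all of whose projections obey this bound. Related examples are Schoenberg's zero-free sectors [8], ordered vectors in a half-plane [9], and convex contours [10]. A bound on total curvature is a much weaker hypothesis: an almost straight zigzag has small total curvature, while some of its projections change sign arbitrarily often.

In this paper we show that a bound on the *average* number of sign changes is enough. A matrix whose minors of order at most $r$ are nonnegative does not increase the total turning of a sequence of vectors that turns by at most $(r-1)\pi$ (Theorem 5). We deduce that $(r-1)\pi$ is the exact threshold for every nonnegative mollifier of order $r$ (Theorem 7). For log-concave mollifiers, a bound of $\pi$ in each smoothing window also suffices (Theorem 8). We have not found these statements in the literature, even for $r=2$.

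Two ideas are adapted from elsewhere. In the plane we deform the turning angles analytically, as in Thorin's proof of the Riesz interpolation theorem. To reach higher dimensions we prove a localization lemma in the spirit of [11], [12], with Gaussian measures of rank two in place of needles.

The article is organized as follows. Section II fixes the notation and Section III states the problem. Section IV proves the matrix inequalities, and Section V applies them to paths. Section VI studies specific mollifiers, and Section VII concludes.

## II. Notation

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $\angle(x,y)\in[0,\pi]$ is the angle between two nonzero vectors. The *turning* $T(v)$ of a sequence $v=(v_1,\dots,v_p)$ in $\mathbb R^n$ is the sum of the angles between consecutive terms, after the zero terms are deleted. For a real sequence, $S$ denotes the number of sign changes, also after deleting zeros. Both are $0$ if fewer than two terms remain.

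A matrix $A$ with $p$ columns acts on sequences by $(Av)_j=\sum_iA_{ji}v_i$. A linear map $B$ on $\mathbb R^n$ acts by $B[v]=(Bv_1,\dots,Bv_p)$, and the two actions commute. We write $\langle v,x\rangle$ for the real sequence $(\langle v_i,x\rangle)_i$.

A uniformly random hyperplane through the origin separates $x$ from $y$ with probability $\angle(x,y)/\pi$. Hence, for a standard Gaussian vector $X$, we have the formula of [3],
$$T(v)=\pi\,\mathbb E\,S(\langle v,X\rangle).\tag{1}$$

## III. Total curvature under mollification

### A. Steering requirements

**Definition 1 (Total curvature [3]).** For a continuous path $f$ on an interval, let
$$K(f):=\sup_{t_0<\dots<t_m}T\big(f(t_1)-f(t_0),\dots,f(t_m)-f(t_{m-1})\big).$$

This is $\int\kappa\,\mathrm ds$ for a regular $C^2$ path and the sum of the corner angles for a polygonal one. A *waypoint path* interpolates finitely many points linearly, with one time unit per segment, and has its first and last segments prolonged to infinity.

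**Assumption 1.** The mollifier $\varphi\in C^\infty(\mathbb R,\mathbb R)$ is nonnegative, vanishes outside $[-1,1]$, and has integral one.

We set $\varphi_\varepsilon(t)=\varphi(t/\varepsilon)/\varepsilon$ and $F_\varepsilon=f*\varphi_\varepsilon$, with the same $\varepsilon$ in every component.

**Problem 1 (Turning budget).** Find the supremum $\Theta^*(\varphi)$ of the numbers $\Theta\geq0$ such that
$$K(f)\le\Theta\quad\Longrightarrow\quad K(F_\varepsilon)\le K(f)$$
for every continuous $f:\mathbb R\to\mathbb R^n$ and every $\varepsilon>0$.

We will use some elementary facts. The third is a discrete form of the known comparison between total curvature and radial projection; see [13].

**Lemma 1.** *The following statements hold.*

1. *$T$ is unchanged when terms are multiplied by positive numbers. It does not increase when a term is deleted or two consecutive terms are replaced by their sum.*
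2. *$T$ is lower semicontinuous, and it is continuous at sequences without zero terms.*
3. *The partial sums $P_i=v_1+\dots+v_i$ satisfy $T(P)\le T(v)$. If $v\ne0$ and $P_p=0$, then $T(P)\le T(v)-\pi$.*
4. *A sequence without zero terms is the limit, as $\eta\downarrow0$, of sequences whose consecutive angles are $1-\eta$ times its own.*

*Proof.* The first statement holds for $S$, hence for $T$ by (1). In the second, continuity is clear, and semicontinuity follows by deleting the terms whose limit is zero.

For the third, suppose that $\langle P,x\rangle$ alternates strictly at $i_0<\dots<i_s$. Then so do the projections of the block sums $P_{i_0},P_{i_1}-P_{i_0},\dots,P_{i_s}-P_{i_{s-1}}$. If $P_p=0$, the remaining block sum $-P_{i_s}$ adds one more sign change. Now apply (1).

For the fourth, take $i=1,\dots,p-1$ in turn and rotate the tail $v_{i+1},\dots,v_p$ slightly in a plane containing $v_i$ and $v_{i+1}$. ∎

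In particular, if $v$ has no zero terms and $T(v)<\pi$, then no nontrivial nonnegative combination of its terms vanishes.

### B. The order of a mollifier

**Definition 2.** A matrix is $\mathrm{TN}_r$ (resp. $\mathrm{TP}_r$) if all its minors of order at most $r$ are nonnegative (resp. positive). A function $\varphi$ is $\mathrm{PF}_r$ if the matrix $(\varphi(t_j-s_i))_{j,i}$ is $\mathrm{TN}_r$ for all increasing sequences $(t_j)$ and $(s_i)$. The largest such $r$ is the *Pólya frequency order*, or simply the *order*, of $\varphi$.

**Theorem 2 ([14, Ch. 2], [4]).** *The following classical statements hold.*

1. *(Fekete) A matrix is $\mathrm{TP}_r$ if its minors of order at most $r$ with consecutive rows and consecutive columns are positive.*
2. *(Whitney) Every $\mathrm{TN}_r$ matrix is a limit of $\mathrm{TP}_r$ matrices.*
3. *(Schoenberg) A continuous probability density is $\mathrm{PF}_2$ if and only if it is log-concave. If it has compact support, its order is finite.*

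**Example 1.** The mollifier used in [1] is proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$, so it is log-concave. Taking $(t_j)=(s_i)=(-\frac12,0,\frac12)$ gives a positive multiple of
$$M=\begin{pmatrix}1&q&0\\q&1&q\\0&q&1\end{pmatrix},\qquad q=e^{-1/3}.\tag{2}$$
Since $\log2>2/3$, we have $\det M=1-2q^2<0$. The order is therefore exactly two.

## IV. Key properties of totally positive matrices

We first treat planar sequences, by induction on the order of the matrix. A maximum principle applies as long as no two consecutive output vectors point in opposite directions. When such a reversal occurs, it can be removed at the price of one order of positivity, and this lowers the turning by $\pi$.

### A. Removing a reversal

**Lemma 3.** *Let $A$ be $\mathrm{TP}_{k+1}$ with $k\ge1$. Suppose that $v$ and $w=Av$ have no zero terms and that $\angle(w_j,w_{j+1})=\pi$ for some $j$. Then there are a $\mathrm{TP}_k$ matrix $\tilde A$ and a sequence $\tilde v$ such that*
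$$T(\tilde v)\le T(v)-\pi,\qquad T(\tilde A\tilde v)=T(w)-\pi.$$

*Proof.* Write $w_{j+1}=-\tau w_j$ with $\tau>0$, and add $\tau$ times row $j$ to row $j+1$. The matrix remains $\mathrm{TP}_{k+1}$, and its row $j+1$ now annihilates $v$. Rescale the columns by positive factors, and the terms of $v$ by the inverse factors, so that this row is $(1,\dots,1)$. We keep the names $A$ and $v$. Thus $\sum_iv_i=0$.

For $i<p$ and $l\ne j+1$ define
$$\tilde v_i=v_1+\dots+v_i,\qquad \tilde A_{li}=\sigma_l(A_{l,i+1}-A_{li}),$$
where $\sigma_l=-1$ for $l\le j$ and $\sigma_l=1$ for $l>j+1$. Lemma 1 gives $T(\tilde v)\le T(v)-\pi$. Summation by parts gives
$$\tilde A\tilde v=(w_1,\dots,w_j,-w_{j+2},-w_{j+3},\dots).$$
Since $w_j$ and $-w_{j+1}$ have the same direction, this sequence has turning $T(w)-\pi$.

Take a set $R$ of $m\le k$ rows of $\tilde A$. Consider the positive minor of $A$ with rows $R\cup\{j+1\}$ and columns $i,\dots,i+m$. Subtract from each column its predecessor, starting from the right, and expand along the resulting row $(1,0,\dots,0)$. The cofactor sign is $\prod_{l\in R}\sigma_l$. We obtain exactly the minor of $\tilde A$ with rows $R$ and columns $i,\dots,i+m-1$. By Fekete's criterion, $\tilde A$ is $\mathrm{TP}_k$. ∎

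### B. The planar case

**Proposition 1.** *If $A$ is $\mathrm{TP}_{k+1}$ and $v$ is a sequence in $\mathbb R^2=\mathbb C$ with $T(v)<k\pi$, then $T(Av)\le T(v)$.*

*Proof.* We use induction on $k$, the case $k=0$ being vacuous. Let $k\ge1$ and fix $\Theta\in(0,k\pi)$. Call $v$ *$c$-admissible* if it can be written as $v_i=\rho_ie^{\mathrm i\theta_i}$ with $\rho_i>0$, where the real numbers $\alpha_i=\theta_{i+1}-\theta_i$ satisfy
$$\sum_i|\alpha_i|<\Theta$$
and at most $c$ of them are nonzero. We allow $|\alpha_i|>\pi$. Every such sequence has $T(v)<\Theta$. Conversely, every sequence with $T(v)<\Theta$ and no zero terms is $c$-admissible for some $c$.

Zero terms can be deleted together with their columns, and $\Theta$ is arbitrary. It therefore suffices to prove that $T(Av)\le\Theta$ for every $\mathrm{TP}_{k+1}$ matrix $A$ and every $c$-admissible $v$. We do so by a second induction, on $c$.

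If $c\le1$, then $(Av)_j=x_je^{\mathrm i\theta_1}+y_je^{\mathrm i\theta_p}$ with $x_j>0$ and $y_j\geq0$. The ratio $y_j/x_j$ is nondecreasing because $A$ is $\mathrm{TP}_2$. Hence $T(Av)\le\angle(v_1,v_p)<\Theta$.

Now let $c\geq2$, and suppose that $\alpha_a,\alpha_b\ne0$ with $a\ne b$. Delete the rows for which $(Av)_j=0$. Put
$$\beta_i=\operatorname{sgn}(\alpha_a)\mathbf 1_{i>a}-\operatorname{sgn}(\alpha_b)\mathbf 1_{i>b},\qquad v_i(z)=e^{\beta_iz}v_i,$$
for $z$ in the strip $\Sigma=\{-|\alpha_a|\le\operatorname{Im}z\le|\alpha_b|\}$. This deformation replaces $|\alpha_a|$ and $|\alpha_b|$ by $|\alpha_a|+\operatorname{Im}z$ and $|\alpha_b|-\operatorname{Im}z$, and fixes the other $\alpha_i$. Thus $v(z)$ is $c$-admissible on $\Sigma$ and $(c-1)$-admissible on $\partial\Sigma$.

Each term of $w(z)=Av(z)$ is a Laurent polynomial in $e^z$ that is nonzero at $z=0$. The set $Z\subset\Sigma$ where some term vanishes is therefore finite. On $\Sigma\setminus Z$ the function
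$$u(z):=T(w(z))=\sum_j\left|\operatorname{Arg}\frac{w_{j+1}(z)}{w_j(z)}\right|$$
is bounded and continuous. By the induction on $c$, we have $u\le\Theta$ on $\partial\Sigma\setminus Z$. Hence $\Omega=\{z\in\Sigma\setminus Z\mid u(z)>\Theta\}$ is open in $\mathbb C$.

Suppose that $z\in\Sigma\setminus Z$ and that one of the ratios $w_{j+1}(z)/w_j(z)$ is a negative real number. Lemma 3 gives a sequence with $T(\tilde v)<(k-1)\pi$, so the induction on $k$ yields
$$u(z)=\pi+T(\tilde A\tilde v)\le\pi+T(\tilde v)\le T(v(z))<\Theta.$$
Consequently no ratio meets the branch cut on $\Omega$. There $u$ is a sum of absolute values of harmonic functions, so it is subharmonic.

Choose $z_0\notin\Sigma$ and a constant $C$ such that
$$H(z)=\sum_{\zeta\in Z}\log|z-\zeta|-(|Z|+1)\log|z-z_0|-C$$
is nonpositive on $\Sigma$. This function is harmonic on $\Omega$ and tends to $-\infty$ at $Z$ and at infinity. If $u(0)>\Theta$, then for small $\eta>0$ the function $u+\eta H$ has a maximum larger than $\Theta$. Its set of maximizers is a nonempty compact subset of $\Omega$. By the maximum principle this set is also open, which is impossible. Hence $T(Av)=u(0)\le\Theta$. ∎

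### C. The general case

Averaging over planar projections is not enough, because some projections may turn by more than $k\pi$. We need one linear map to the plane that preserves two inequalities at once.

Let $\mathcal H$ be the space of continuous functions on $\mathbb R^n\setminus\{0\}$ that are constant on rays, with the supremum norm.

**Lemma 4 (Localization to rank two).** *Let $g_1,g_2\in\mathcal H$ satisfy $\mathbb Eg_i(X)>0$ for $i=1,2$. Then there is a nonzero $n\times2$ matrix $B$ such that $\mathbb Eg_i(BY)>0$ for $i=1,2$, where $Y$ is standard Gaussian in $\mathbb R^2$.*

*Proof.* For $g\in\mathcal H$ and a nonzero $n\times n$ matrix $B$, let $u_g(B)=\mathbb Eg(BX)$. This function is invariant under scaling of $B$, and it is continuous by dominated convergence.

Let $(e_l)_{l\geq1}$ be dense in the unit ball of $\mathcal H$, and put $\psi=\sum_l2^{-l}u_{e_l}^2\in[0,1]$. Choose a smooth function $\chi\le0$ that vanishes at $u_{g_1}(I)$ and satisfies $\chi\le-\|g_2\|_\infty$ on $(-\infty,0]$. Fix $0<\eta<u_{g_2}(I)$ and define
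$$J=u_{g_2}+\chi(u_{g_1})+\eta(\psi-1).$$
The function $J$ attains its maximum at some $B_0$. Since $J(B_0)\ge J(I)>0$, both $u_{g_1}(B_0)$ and $u_{g_2}(B_0)$ are positive. It suffices to show that $d=\operatorname{rank}B_0\le2$.

Suppose that $d\ge3$. The law of $B_0X$ is the image of the standard Gaussian on $\mathbb R^d$ under an injective matrix $C$. For positive definite $\Lambda$, consider the competitor $C\Lambda^{-1/2}$, padded with zero columns. In polar coordinates,
$$u_g=\int_{\mathbb S^{d-1}}g(Cx)\rho_\Lambda(x)\,\mathrm d\sigma(x),\qquad \rho_\Lambda(x)=\frac{(\det\Lambda)^{1/2}}{(x^\top\Lambda x)^{d/2}},$$
where $\sigma$ is the uniform probability measure. Thus $J$ is smooth in $\Lambda$ and has a maximum at $\Lambda=I$. For a traceless symmetric matrix $H$, write $q_H(x)=x^\top Hx$. The derivatives at $I$ in the direction $H$ are
$$\partial_H\rho=-\frac d2q_H,\qquad\partial_H^2\rho=\frac{d(d+2)}4q_H^2-\frac12\operatorname{tr}H^2.\tag{3}$$

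We have $\partial_Hu_{g_1}=\operatorname{tr}(GH)$ for a symmetric matrix $G$, which we may assume diagonal after rotating $\mathbb R^d$. Since $d\ge3$, there is $c\ne0$ with $\sum_ic_i=\sum_ic_iG_{ii}=0$. Let $\mathcal F$ be the family of traceless symmetric matrices with quadratic forms
$$\sum_ic_ix_i^2\qquad\text{and}\qquad(c_i-c_j)x_ix_j,\quad i<j.$$
Then $\partial_Hu_{g_1}=0$ for every $H\in\mathcal F$. Moreover, Lagrange's identity gives
$$\sum_{H\in\mathcal F}q_H(x)^2=|x|^2\sum_ic_i^2x_i^2.$$

By (3), the function $\sum_{H\in\mathcal F}\partial_H^2\rho$ therefore agrees on the sphere with a quadratic form. It has mean zero, because every $\rho_\Lambda$ has mean one. Hence it equals $\partial_R\rho$ for some traceless symmetric $R$. The operator $\mathcal D=\sum_{H\in\mathcal F}\partial_H^2-\partial_R$ thus annihilates every $u_g$ at $I$, and the chain rule gives
$$\mathcal DJ=2\eta\sum_l2^{-l}\sum_{H\in\mathcal F}(\partial_Hu_{e_l})^2.$$

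This quantity is positive. Otherwise, by density, $\int g(Cx)q_H(x)\,\mathrm d\sigma=0$ for $H=\operatorname{diag}(c)$ and all $g\in\mathcal H$. That is false, since $C$ is injective and we can choose $g(Cx)=q_H(x)$ on the sphere. But $\mathcal DJ\le0$ at a maximum, a contradiction. ∎

**Theorem 5 (Turning diminishing property).** *Let $k\ge0$, let $A$ be $\mathrm{TN}_{k+1}$, and let $v$ be a sequence in $\mathbb R^n$. If $T(v)\le k\pi$, then $T(Av)\le T(v)$.*

*Proof.* If $k=0$, all terms lie on one ray and the claim is clear. Let $k\ge1$ and delete the zero terms of $v$ with their columns. By Whitney's theorem and statements 2 and 4 of Lemma 1, we may assume that $A$ is $\mathrm{TP}_{k+1}$ and $T(v)<k\pi$. Put $w=Av$. If the claim fails, there is $\Theta<k\pi$ with $T(v)<\Theta<T(w)$.

Let $O$ be the set of vectors that are not orthogonal to any nonzero term of $v$ or $w$. The functions
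$$G_1(x)=\Theta-\pi S(\langle v,x\rangle),\qquad G_2(x)=\pi S(\langle w,x\rangle)-\Theta$$
are locally constant on $O$, are bounded in absolute value by some $C$, and have positive Gaussian means by (1). Take a cutoff $\zeta\in\mathcal H$, with $0\le\zeta\le1$, that vanishes near the complement of $O$ and equals one outside a set of small probability. Then $g_i=\zeta G_i-(1-\zeta)C$ belongs to $\mathcal H$, lies below $G_i$, and still has positive mean.

Let $B$ be given by Lemma 4. Applying (1) in the plane, we obtain
$$T(B^\top[v])<\Theta<T(B^\top[w]).$$
Since $B^\top[w]=A(B^\top[v])$, this contradicts Proposition 1. ∎

**Remark 1.** For vectors on a line, $T=\pi S$. In that case Theorem 5 is the classical variation diminishing inequality for $\mathrm{TN}_{k+1}$ matrices [5].

### D. A local version for order two

For $k=1$, the hypothesis only needs to hold on the support of each row. The proof uses the turning of partial sums as a potential.

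**Lemma 6.** *Let $v_1,\dots,v_p$ be nonzero with $T(v)<\pi$, and let $1\le c<p$. Denote by $P(\lambda)$ the sequence of partial sums of $(\lambda v_1,\dots,\lambda v_c,v_{c+1},\dots,v_p)$. Then, for $0<\lambda\le1$,*
$$\angle(P_p(1),P_p(\lambda))\le T(P(\lambda))-T(P(1)).$$

*Proof.* All partial sums are nonzero by Lemma 1. Rescale so that $e=P_c(1)$ is a unit vector. For $c\le i<p$ put $x=P_i(\lambda)$, $y=P_{i+1}(\lambda)$ and
$$a=\angle(e,x),\quad b=\angle(e,y),\quad\delta=\angle(x,y),\quad E_i(\lambda)=a+\delta-b.$$
Note that $E_i\in[0,2\pi]$. We claim that $E_i$ is nonincreasing in $\lambda$. Since $E_c=0$, assume that $i>c$.

Write $x=\lambda e+z$ and $y=x+u$, where $z=v_{c+1}+\dots+v_i$ and $u=v_{i+1}$. Lemma 1 gives $T(e,z,u)<\pi$. By continuity we may assume that $e,z,u$ are linearly independent, adding a coordinate if $n=2$. Differentiation in $\lambda$ gives $a'=-\sin a/|x|$, $b'=-\sin b/|y|$ and
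$$(\cos\delta)'=\frac{\cos b-\cos a\cos\delta}{|x|}+\frac{\cos a-\cos b\cos\delta}{|y|}.$$
With $\sigma=(a+b-\delta)/2$ and $\beta=\angle(x,u)$, it follows that
$$\begin{aligned}-E_i'\sin\delta&=\frac{\cos b-\cos(a+\delta)}{|x|}-\frac{\cos(b-\delta)-\cos a}{|y|}\\&=2\sin\frac{E_i}2\left(\frac{\sin(\sigma+\delta)}{|x|}-\frac{\sin\sigma}{|y|}\right)\\&=\frac{2|u|}{|x||y|}\sin\frac{E_i}2\,\sin(\sigma+\beta).\end{aligned}$$
The last step uses $|y|e^{\mathrm i\delta}=|x|+|u|e^{\mathrm i\beta}$. The triangle inequality gives $0\le\sigma\le a$. Since the direction of $x$ lies between those of $e$ and $z$, we also have $a+\beta\le T(e,z,u)<\pi$. Hence $E_i'\le0$, as claimed.

Summing over $i$, we find that $T(P(\lambda))-\angle(e,P_p(\lambda))$ is nonincreasing. Finally, $P_p(1)=P_p(\lambda)+(1-\lambda)e$, so
$$\angle(e,P_p(\lambda))-\angle(e,P_p(1))=\angle(P_p(1),P_p(\lambda)).$$
The result follows. ∎

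**Proposition 2.** *Let $A$ be $\mathrm{TN}_2$. Suppose that, for each row $j$, the subsequence of those $v_i$ with $A_{ji}>0$ has turning at most $\pi$. Then $T(Av)\le T(v)$.*

*Proof.* Delete the zero terms of $v$ with their columns, then the zero rows, and the zero columns with their terms. Nonnegativity of the $2\times2$ minors now forces the supports of the rows to be intervals whose endpoints are nondecreasing in $j$. By statements 2 and 4 of Lemma 1, we may assume that the turning on each support is less than $\pi$.

Consider all nonnegative rows $\mu$ whose support is an interval $[a,b]$ with $T(v_a,\dots,v_b)<\pi$. For such a row define
$$U(\mu)=T(v_1,\dots,v_a)+T(P_a,\dots,P_b),\qquad P_i=\sum_{l=a}^i\mu_lv_l.$$
By Lemma 1, $\mu v\ne0$ and $0\le U(\mu)\le T(v)$. Write $\mu\preceq\nu$ if
$$\angle(\mu v,\nu v)\le U(\nu)-U(\mu).$$
This relation is transitive and is unaffected by positive rescaling of either row. Among the rows considered, it holds when $\nu$ is obtained from $\mu$ by any of the following moves.

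1. Multiply an initial part by $\lambda\in(0,1]$. This is Lemma 6.
2. If $a<b$, replace $\mu_a$ by zero. This is the limit $\lambda\downarrow0$ of move 1 applied to $\mu_a$, because $\angle(P_a,P_{a+1})\to\angle(v_a,v_{a+1})$.
3. Append a positive entry at $b+1$. Here equality holds.
4. If $a=b$, move the only positive entry to $a+1$. Again equality holds.

Let $\mu,\nu$ be consecutive rows of $A$, with supports $[a,b]$ and $[a',b']$. If $a'>b$, moves 2, 4 and 3 lead from $\mu$ to $\nu$. Otherwise, move 2 restricts $\mu$ to $[a',b]$. The ratio $\nu_i/\mu_i$ is nondecreasing there, so repeated use of move 1 gives a multiple of the restriction of $\nu$. Move 3 completes it. In both cases $\mu\preceq\nu$, and summing over consecutive rows proves the proposition. ∎

## V. Total curvature guarantees for generated paths

### A. The turning budget

We can now solve Problem 1.

**Theorem 7.** *Let $\varphi$ satisfy Assumption 1 and have order $r$. Then*
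$$\Theta^*(\varphi)=(r-1)\pi.$$
*More precisely, the following statements hold.*

1. *If $f:\mathbb R\to\mathbb R^n$ is continuous and $K(f)\le(r-1)\pi$, then $K(F_\varepsilon)\le K(f)$ for every $\varepsilon>0$.*
2. *For every $\Theta\in((r-1)\pi,r\pi)$ there are a planar waypoint path $f$ and an $\varepsilon>0$ such that $K(f)=\Theta<K(F_\varepsilon)$.*

*Proof.* For the first statement, let $h=\varepsilon/N$ with $N\in\mathbb N$. For $i,j\in\mathbb Z$ put
$$A_{ji}=h\varphi_\varepsilon((j-i)h),\qquad v_i=f((i+1)h)-f(ih),\qquad Q_j=\sum_iA_{ji}f(ih).$$
Then $Q_{j+1}-Q_j=(Av)_j$, each row has finite support, and every finite submatrix of $A$ is $\mathrm{TN}_r$. Every finite part of $v$ has turning at most $K(f)$. By Theorem 5, so does every finite part of $Av$.

Fix $t_0<\dots<t_m$. By Lemma 1, the polygon with vertices $Q_{\lfloor t_l/h\rfloor}$ has total curvature at most $K(f)$. These vertices are Riemann sums converging to $F_\varepsilon(t_l)$ as $N\to\infty$. Lower semicontinuity of $T$ gives $K(F_\varepsilon)\le K(f)$.

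For the second statement, choose increasing sequences such that $M=(\varphi(t_j-s_i))_{j,i=1}^{r+1}$ has negative determinant. Its minors of order $r$ are nonnegative, so $(-1)^{i+j}(M^{-1})_{ij}\le0$. Define sequences in $\mathbb R^2$ by
$$w_1=(-1,0),\qquad w_j=(0,(-1)^j)\quad(2\le j\le r+1),$$
$$v=M^{-1}w,\qquad\hat w=(v_1,w_1,\dots,w_{r+1},v_{r+1}).$$
Each $(-1)^{i+1}v_i$ is a nonzero vector of the closed first quadrant. Let $x$ not be orthogonal to any of these terms.

- If $x_1x_2>0$, then $S(\langle v,x\rangle)=r$ and $S(\langle\hat w,x\rangle)=r+2$.
- If $x_1x_2<0$, then $S(\langle\hat w,x\rangle)\ge S(\langle w,x\rangle)=r-1\ge S(\langle v,x\rangle)-1$. The counts for $\hat w$ and $v$ have the same parity, because these sequences have the same end terms. Thus $S(\langle\hat w,x\rangle)\ge S(\langle v,x\rangle)$.

By (1), it follows that $T(B[\hat w])>T(B[v])$ for every invertible $B$.

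As $B$ tends to the rank-one map $y\mapsto(\langle y,x\rangle,0)$, the turning $T(B[v])$ tends to $\pi S(\langle v,x\rangle)$. This limit is $r\pi$ when $x_1x_2>0$. It is at most $(r-1)\pi$ for some $x$, since $v$ spans the plane and so has two consecutive independent terms. The matrices of positive determinant form a connected set whose closure contains these maps. Hence $T(B[v])=\Theta$ for some invertible $B$. Replacing $v,w,\hat w$ by their images, we have $w=Mv$ and $T(\hat w)>T(v)=\Theta$.

It remains to build the path. For large $N$, let $l_i=\lfloor Ns_i\rfloor$ and $l_{r+2}=\infty$. On $(l,l+1)$, with $l\in\mathbb Z$, set
$$f'=\begin{cases}v_1/N,&l<l_1,\\Nv_i,&l=l_i,\\v_i/N,&l_i<l<l_{i+1}.\end{cases}\tag{4}$$
This is a waypoint path with $K(f)=\Theta$. Take $\varepsilon=N$. As $N\to\infty$,
$$F_N'(Nt_j)=\frac1N\int\varphi(t_j-s/N)f'(s)\,\mathrm ds\longrightarrow(Mv)_j=w_j.$$
Moreover, $F_N'$ equals $v_1/N$ near $-\infty$ and $v_{r+1}/N$ near $+\infty$. By Lemma 1 applied to short chords, $K(F_N)$ is at least the turning of any ordered sample of $F_N'$. Therefore $\liminf_NK(F_N)\ge T(\hat w)>\Theta$. ∎

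### B. Long paths

A long route may exceed any fixed budget. For log-concave mollifiers, it suffices to bound the turning within each smoothing window.

**Theorem 8.** *Let $\varphi$ satisfy Assumption 1 and be log-concave, and let $\varepsilon>0$. If $f:\mathbb R\to\mathbb R^n$ is continuous and*
$$K(f|_{[t-\varepsilon,t+\varepsilon]})\le\pi\qquad\text{for all }t\in\mathbb R,$$
*then $K(F_\varepsilon)\le K(f)$. This guarantee fails for every mollifier satisfying Assumption 1 that is not log-concave. For mollifiers of order two, $\pi$ cannot be replaced by a larger constant.*

*Proof.* In the discretization used for Theorem 7, row $j$ involves only increments of $f$ inside $[jh-\varepsilon,jh+\varepsilon]$. We can therefore repeat that argument with Proposition 2 in place of Theorem 5. The last two claims are statement 2 of Theorem 7 with $r=1$ and $r=2$. ∎

**Remark 2.** For a waypoint path with distinct consecutive waypoints, the hypothesis holds if the turning angles at any $\lceil2\varepsilon\rceil$ consecutive waypoints add up to at most $\pi$. No condition on the segment lengths is needed. For example, a route with turns of at most $45^\circ$ is covered for every $\varepsilon\le2$, although its corners start to interact once $\varepsilon>\frac12$.

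**Remark 3.** Log-concavity plays a similar role in Ibragimov's theorem on unimodality [15]. In particular, the preservation of quasiconvexity stated in [1] needs an additional hypothesis. It fails for a mollifier with two peaks and $f=-\mathbf 1_{[-\delta,\delta]}$ with small $\delta$. We have not used that statement.

## VI. Examples and choice of the mollifier

### A. The standard mollifier

By Example 1 and Theorem 7, the mollifier of [1] has turning budget exactly $\pi$. Beyond the budget, the increase can be substantial.

**Example 2.** Let $M$ and $q$ be as in (2), let $c=\sqrt2q-1>0$, and take $\eta>0$. For
$$v=\big((1,\eta),(-\sqrt2,0),(1,-\eta)\big)$$
we have $w=Mv=\big((-c,\eta),(\sqrt2c,0),(-c,-\eta)\big)$. Thus
$$T(v)=2\pi-2\arctan\eta,\qquad T(\hat w)=T(v)+4\arctan(c/\eta).$$
The path (4) changes direction only twice, both times to the left. For small $\eta$ its total curvature is just below $2\pi$. Taking $\eta$ small and then $N$ large, the total curvature of its mollification exceeds any prescribed number below $4\pi$.

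### B. Mollifiers with a larger budget

Changing one constant in the standard mollifier at least doubles its budget.

**Proposition 3.** *For $a>0$, let $\varphi$ be the mollifier proportional to $\exp(-a/(1-x^2))$ on $(-1,1)$. Then $\Theta^*(\varphi)=\pi$ if $a<3$, and $\Theta^*(\varphi)\ge2\pi$ if $a\ge3$.*

*Proof.* On $(-1,1)$ we have
$$\omega:=-(\log\varphi)''=\frac{2a(1+3x^2)}{(1-x^2)^3}>0,$$
so $\varphi$ is $\mathrm{PF}_2$. The determinants $D_m=\det(\partial_t^j\partial_s^i\varphi(t-s))_{0\le i,j<m}$ are
$$D_1=\varphi,\qquad D_2=\varphi^2\omega,\qquad D_3=\varphi^3\omega^2\big(2\omega-(\log\omega)''\big),$$
where
$$(\log\omega)''=\frac{6(1-3x^2)}{(1+3x^2)^2}+\frac{6(1+x^2)}{(1-x^2)^2}.\tag{5}$$
At $x=0$, the sign of $D_3$ is that of $4a-12$. Since $D_3$ is a limit of positive multiples of $3\times3$ minors, the order is two when $a<3$.

Let $a>3$. Each term in (5) is at most $6(1+3x^2)/(1-x^2)^3$, so $D_3>0$ on $(-1,1)$. Positivity of $D_1,D_2,D_3$ on a rectangle implies that all matrices sampled from it are $\mathrm{TP}_3$ [5, Ch. 2]. Hence every $3\times3$ minor without zero entries is positive.

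Consider a general $3\times3$ minor. If $t_1\le s_2-1$ or $t_3\ge s_2+1$, it is the product of a corner entry and a $2\times2$ minor, so it is nonnegative. Otherwise, divide each row by its middle entry to obtain $(y(t_j),1,z(t_j))$. The continuous function $y$ is nonincreasing and $z$ is nondecreasing.

On the possibly empty interval $s_3-1<t<s_1+1$, the positivity just proved says that $z$ is a convex function of $y$. For $t\le s_3-1$ we have $z=0$, and for $t\ge s_1+1$ we have $y=0$. The whole curve $(y,z)$ therefore runs monotonically along the boundary of a convex set, with the same orientation throughout, and the minor is nonnegative.

Thus $\varphi$ is $\mathrm{PF}_3$ for $a>3$, and for $a=3$ by continuity. Theorem 7 completes the proof. ∎

**Proposition 4.** *Every nonnegative integer multiple of $\pi$ is the turning budget of an even mollifier satisfying Assumption 1.*

*Proof.* Any such mollifier that is not log-concave has budget zero. Let $r\ge2$, and let $W(x)=\cos x$ for $|x|<\pi/2$ and $W(x)=0$ otherwise. For $m\geq2$ and $\alpha>0$, the power $W^\alpha$ is $\mathrm{PF}_m$ if and only if $\alpha\ge m-2$; see [8] and [16, Theorem 1.5]. Hence the probability density $g$ proportional to $W^{r-3/2}$ is continuous and has order $r$.

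The infinite convolution $g*g_{\delta/2}*g_{\delta/4}*\cdots$ is even and compactly supported. It is smooth, because the Fourier transform of each factor is $O(1/|\xi|)$. It is $\mathrm{PF}_r$, because that class is closed under convolution and limits [5]. As $\delta\to0$ it converges uniformly to $g$, so it has a negative minor of order $r+1$ for small $\delta$. Rescaling its support gives a mollifier of order $r$, whose budget is $(r-1)\pi$. ∎

## VII. Conclusions

We determined how much a path may turn before a given nonnegative mollifier can increase its total curvature. The threshold is $(r-1)\pi$, where $r$ is the Pólya frequency order, and it does not depend on the dimension. The underlying matrix inequality also applies to any discrete filter whose action on the edge vectors is $\mathrm{TN}_r$. For log-concave mollifiers, the guarantee extends to arbitrarily long routes that make at most a half turn per window.

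Two questions remain open here. We do not know whether Theorem 8 holds with $(r-1)\pi$ per window when $r\ge3$. In addition, our counterexamples use segments of very different lengths traversed in equal times. The guarantees hold for every parametrization, but the sharp threshold may be larger when the input is parametrized by arc length.
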